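# A SHORT PROOF OF THE SOS LOWER BOUND FOR EXACT PLANTED CLIQUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Pang's Sum-of-Squares (SoS) degree lower bound for planted clique on $G(n,1/2)$ with the exact size constraint $x_1+\dots+x_n=\omega$. For large $n$, $0<\epsilon\le 1/5$ and $\log n\le\omega\le n^{1/2-\epsilon}$, we show that with probability greater than $1-n^{-4\log n}$ every refutation has degree at least $\epsilon^2\log n/50$. This also removes the $\log\log n$ factor from the earlier bound.

The main step is an exact but non-symmetric factorization of the pseudo-calibrated moment matrix, which replaces recursive approximate factorization. The size constraint is then obtained by averaging over the planting probability and passing to a random subset of the clique.

## 1. Introduction

How large a clique can an efficient algorithm rule out in a random graph $G\sim G(n,1/2)$? The largest clique typically has about $2\log n$ vertices, but known polynomial-time methods certify only a bound of order $\sqrt n$ [FK00]. This is the refutation form of the *planted clique problem* [Jer92, Kuč95]. Lower bounds for the *sum-of-squares* proof system are among the main pieces of evidence that it is hard.

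An SoS refutation of axioms $f_1=\dots=f_k=0$ is an identity $-1=\sum_i f_iq_i+\sum_j r_j^2$ of real polynomials. Its degree is the largest of the numbers $\deg f_i+\deg q_i$ and $2\deg r_j$.

**Definition 1.1.** For a graph $G$ on $[n]$ and a real number $\omega$, **Exact Clique** is the system
$$x_i^2=x_i\ \ (i\in[n]),\qquad x_ix_j=0\ \ (\{i,j\}\text{ a non-edge}),\qquad x_1+\dots+x_n=\omega .$$

From now on we compute modulo $x_i^2=x_i$, so polynomials are multilinear. Write $x_S=\prod_{i\in S}x_i$ and $N=x_1+\dots+x_n$.

**Definition 1.2.** For even $d$, a **degree-$d$ pseudo-expectation** for Exact Clique is a linear functional $\widetilde E$ on polynomials of degree at most $d$ such that:

- (Default) $\widetilde E\,1=1$;
- (Clique) $\widetilde E x_S=0$ if $S$ is not a clique of $G$;
- (Size) $\widetilde E[(N-\omega)f]=0$ if $\deg f\le d-1$;
- (PSDness) $\widetilde E f^2\ge0$ if $\deg f\le d/2$.

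Applying such a functional to a refutation of degree at most $d$ would give $-1\ge0$, so no such refutation exists. In **Non-Exact Clique**, the Size condition is weakened to the single inequality $\widetilde EN\ge\omega$.

### 1.1. Previous work

Feige and Krauthgamer [FK03] determined the behavior of the weaker Lovász–Schrijver hierarchy on this problem. The SoS bounds of [MPW15, DM15, HKP+18] reach $\omega$ near $\sqrt n$ only up to degree four. At degree four, Exact Clique was recently shown to be feasible up to $\omega=c\sqrt n$ [XFQT26].

For Non-Exact Clique with $\omega=n^{1/2-\epsilon}$, Barak, Hopkins, Kelner, Kothari, Moitra and Potechin [BHK+19] proved the degree bound $\Omega(\epsilon^2\log n)$. They introduced pseudo-calibration and a recursive approximate factorization of the moment matrix. Later works develop this symmetric factorization for other problems [PR20, JPR+21, KPX24]. Exact cardinality constraints for random CSPs are treated in [KOS18].

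The closest work is that of Pang [Pan21]. Its main theorem says that for $\omega=n^{1/2-\epsilon}$, with probability greater than $1-n^{-4\log n}$, refuting Exact Clique requires degree at least
$$\frac{\min\{\epsilon^2,40^{-2}\}}{2000}\cdot\frac{\log n}{\log\log n}.\tag{1.1}$$
That proof combines a block version of the recursive factorization with Johnson schemes and an analysis of factorial Hankel matrices. The paper asks whether the $\log\log n$ can be removed.

### 1.2. Results of the paper

Logarithms are to base 2. Throughout, $n$ is larger than an absolute constant, and $\epsilon$ may depend on $n$.

**Theorem 1.** *Let $0<\epsilon\le1/5$. With probability greater than $1-n^{-4\log n}$ over $G\sim G(n,1/2)$, for every real $\omega$ with $\log n\le\omega\le n^{1/2-\epsilon}$, every SoS refutation of Exact Clique has degree at least $\epsilon^2\log n/50$.*

We prove the following more precise form.

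**Theorem 2.** *Let $0<\epsilon\le1/5$, and let $d$ be even with $2\le d\le\epsilon^2\log n/25$. With probability greater than $1-n^{-4\log n}$, Exact Clique has a degree-$d$ pseudo-expectation for every real $\omega$ with $d\le\omega\le n^{1/2-\epsilon}$.*

To deduce Theorem 1, take the largest even $d\le\epsilon^2\log n/25$. Every refutation then has degree at least $d+1$; this is trivial if $d=0$. Finally, $d+1\ge(d+2)/2>\epsilon^2\log n/50$.

**Remark 1.1.** Theorem 1, applied with $\min\{\epsilon,1/5\}$, implies (1.1) whenever $n^{1/2-\epsilon}\ge\log n$, and in particular for every fixed $\epsilon<1/2$. For $\epsilon=1/2$ the axioms are satisfiable, so there is nothing to prove. Some lower bound on $\omega$ is necessary: if $0<\omega<1$, then $\sum_{i\ne j}(x_ix_j)^2=N^2-N$ gives a degree-4 refutation on every graph.

No result from the works above is used in the proof.

## 2. Key technical ideas

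### 2.1. A one-sided factorization

Let $M$ be the pseudo-calibrated moment matrix, restricted to cliques. Earlier proofs seek an approximate factorization $M\approx LQL^\top$. They cut each Fourier term at its leftmost and rightmost minimum separators, and correct recursively for overlaps among the three pieces.

Symmetric factors are not needed. If $M$ is symmetric and $M=L\Lambda R$, with $\Lambda$ positive diagonal and $L,R$ close to the identity, then $M$ is positive definite. The reason is that the symmetric matrix $\Lambda^{-1/2}L^{-1}ML^{-\top}\Lambda^{-1/2}$ is similar to $RL^{-\top}$.

We therefore cut only once. Inclusion–exclusion records an overlap of the two pieces as a set of marked vertices. Cutting the marked left pieces by the same rule gives a linear equation for them, and solving it gives $R$ in closed form. Edges of different pieces never have to be cancelled against each other, so no intersection tradeoff lemma is needed.

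The non-exact functional, the leftmost cut and the factor $L$ come from [BHK+19]. The lattice of minimum separators goes back to [Esc72]. Our norm estimate is a variant of the graph matrix bound of [AMP16], proved by counting first and last appearances as in [KPX24].

### 2.2. From non-exact to exact

A large clique yields one of size exactly $\omega$ by taking a random subset. Vandermonde's identity shows that the same works for a pseudo-expectation, provided it satisfies $\widetilde E[(N-a)g^2]\ge0$ for all low-degree $g$ and some $a\ge\omega+d$.

Under pseudo-calibration with planting probability $p$, multiplication by $N$ acts as $np+p(1-p)\frac{d}{dp}$. On nonnegative polynomials of low degree in $p$, the derivative term is negligible after averaging over $p$. This gives the required inequality.

This half of the proof owes much to [Pan21]. The subset formula is Pang's top-down definition with different top moments. Our expansion over subsets of $I\cap J$ plays the role of the Euler transform there. Averaging over $p$ is also implicit there, since the generating function in [Pan21] is the moment sequence of a Gamma distribution. Falling-factorial moments with real $\omega$ appear already in [Gri01].

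### 2.3. Structure of the paper

Section 3 defines the functionals and reduces Theorem 2 to a Main Lemma. Section 4 proves one lemma on cuts and one on norms. Sections 5 and 6 prove the Main Lemma.

**Notation.** Let $G_e=1$ if $e$ is an edge of $G$, and $G_e=-1$ otherwise. For a graph or edge set $H$, let $\chi_H$ be the product of $G_e$ over its edges. Put
$$w(S)=\prod_{e\in\binom S2}(1+G_e)=\sum_{T\subseteq\binom S2}\chi_T .$$
This equals $2^{\binom{|S|}2}$ if $S$ is a clique (the empty set included) and $0$ otherwise. We write $(y)_j=y(y-1)\cdots(y-j+1)$, and $\|\cdot\|$ for the spectral norm.

**Parameter regime.** With $\epsilon,d$ as in Theorem 2, set
$$\tau=\big\lceil\sqrt{2d\log n}\,\big\rceil,\qquad \rho=4^{-\tau}n^{-1/2},\qquad p_0=2^{-\tau}\rho,\qquad a=np_0/3 .$$
Since $d\ge2$, we have $\epsilon\log n\ge\sqrt{\log n}$, so $\epsilon\log n$ is large. It follows that
$$\max\{30d,\sqrt{\log n}\}\le\tau\le0.3\,\epsilon\log n\le0.06\log n,\qquad 2^{-\tau^2}\le n^{-d-2},\tag{2.1}$$
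$$np_0\ge n^{1/2-0.9\epsilon}\ge n^{0.32},\qquad a\ge2n^{1/2-\epsilon}.\tag{2.2}$$

## 3. Pseudo-expectations

### 3.1. Non-exact case

For a multilinear $f$, define a polynomial in $p$ by
$$m(f)=\sum_{U\subseteq[n]}p^{|U|}(1-p)^{n-|U|}\,w(U)\,f(1_U).$$
Clearly $m(x_S)=0$ if $S$ is not a clique. Expanding $w(U)$ gives
$$m(x_S)=\sum_{T\subseteq\binom{[n]}2}p^{|V(T)\cup S|}\chi_T ,\tag{3.1}$$
and differentiating the weights $p^{|U|}(1-p)^{n-|U|}$ gives
$$m(Nf)=np\,m(f)+p(1-p)\tfrac{d}{dp}m(f).\tag{3.2}$$

For a power series $F$ in $p$, let $[F]$ be the polynomial obtained by deleting all powers above $p^\tau$.

**Definition 3.1.** For real $p$, let $\widetilde E_pf$ be the value of $[m(f)]$ at $p$. Put
$$\Phi=\sum_{i=0}^{\tau}\widetilde E_{p^{(i)}},\qquad\text{where } p^{(i)}=\frac{\tau+i}{2\tau}\,p_0\in[p_0/2,\,p_0].$$

These functionals are defined on all multilinear polynomials, and they vanish on $x_S$ whenever $S$ is not a clique.

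**Lemma 3.1 (Main Lemma).** *With probability greater than $1-n^{-4\log n}$,*
$$\Phi(1)>0,\qquad\text{and}\qquad \Phi(g^2)\ge0,\quad\Phi\big((N-a)g^2\big)\ge0\quad\text{whenever }\deg g\le d.\tag{3.3}$$

### 3.2. Exact case

A uniformly random $\omega$-subset of a set $x$ of size $N$ contains a given $s$-set $S$ with probability $x_S(\omega)_s/(N)_s$. Weighting by $(N)_d$ clears the denominator and suggests the formula below.

**Lemma 3.2.** *Suppose (3.3) holds and $d\le\omega\le a-d$. Then*
$$\widetilde Ex_S=(\omega)_s\,\Phi\big(x_S\,(N-s)_{d-s}\big),\qquad s=|S|\le d,$$
*is a positive multiple of a degree-$d$ pseudo-expectation for Exact Clique.*

*Proof.* Let $b\le a-d$ and $j\le d$. Then $(N-b)_j$ is a polynomial in $N-a$ with positive coefficients and constant term $(a-b)_j$. Each power of $N-a$ is a square or $N-a$ times a square. So (3.3) gives
$$\Phi\big((N-b)_j\,g^2\big)\ge(a-b)_j\,\Phi(g^2)\ge0\qquad\text{if }\deg g\le d/2.\tag{3.4}$$

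*Default.* Taking $b=0$, $j=d$ and $g=1$ shows $\widetilde E1>0$, so we can normalize.

*Clique.* If $S$ is not a clique, then $\Phi$ vanishes on every multiple of $x_S$.

*Size.* Let $s<d$. Since $\sum_{i\notin S}x_{S\cup\{i\}}=(N-s)x_S$,
$$\sum_{i\notin S}\widetilde Ex_{S\cup\{i\}}=(\omega)_{s+1}\,\Phi\big(x_S(N-s)(N-s-1)_{d-s-1}\big)=(\omega-s)\,\widetilde Ex_S .$$
This says that $\widetilde E[(N-\omega)x_S]=0$.

*PSDness.* Let $\deg f\le d/2$. Repeated use of
$$(\omega-s)x_S=\sum_{i\notin S}x_{S\cup\{i\}}-(N-\omega)x_S$$
writes $f=f_1+(N-\omega)f_2$, with $f_1$ homogeneous of degree $d/2$ and $\deg f_2<d/2$. The Size condition gives $\widetilde Ef^2=\widetilde Ef_1^2$. So we may assume $f=\sum_{|I|=d/2}c_Ix_I$.

Let $|I|=|J|=d/2$, $u=|I\cap J|$ and $s=|I\cup J|=d-u$. By Vandermonde's identity,
$$(\omega)_s(N-s)_u=(\omega)_s\sum_{j}\binom uj(\omega-s)_{u-j}(N-\omega)_j=\sum_{C\subseteq I\cap J}(\omega)_{d-|C|}(N-\omega)_{|C|}.$$
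Multiply by $c_Ic_Jx_Ix_J$, apply $\Phi$, and sum over $I,J$:
$$\widetilde Ef^2=\sum_{|C|\le d/2}(\omega)_{d-|C|}\;\Phi\Big((N-\omega)_{|C|}\Big(\sum_{I\supseteq C}c_Ix_I\Big)^2\Big).$$
Every term is nonnegative by (3.4). ∎

If $d\le\omega\le n^{1/2-\epsilon}$, then $\omega+d\le a$ by (2.2). Thus Theorem 2 follows from Lemmas 3.1 and 3.2. It remains to prove the Main Lemma.

## 4. Some preparation

### 4.1. Ribbons and separations

A **ribbon** is a triple $(I,H,J)$, where $H$ is a graph with vertex set $V=V(H)\subseteq[n]$ and $I,J\subseteq V$. It is **proper** if every isolated vertex of $H$ lies in $I\cup J$.

A **separation** of the ribbon is a pair $\sigma=(X,Y)$ such that $X\cup Y=V$, $I\subseteq X$, $J\subseteq Y$, and every edge lies inside $X$ or inside $Y$. Its **width** is
$$|\sigma|=|X\cap Y|=|X|+|Y|-|V|.$$
Write $(X,Y)\le(X',Y')$ if $X\subseteq X'$ and $Y\supseteq Y'$. The separations form a lattice, with meet $(X\cap X',Y\cup Y')$, join $(X\cup X',Y\cap Y')$, bottom $(I,V)$ and top $(V,J)$. The formula for the width gives
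$$|\sigma\wedge\sigma'|+|\sigma\vee\sigma'|=|\sigma|+|\sigma'|.\tag{4.1}$$
Hence the separations of minimum width are closed under meets. Let $\sigma^*$ be the least of them, the **leftmost minimum separation**.

**Definition 4.1.** A ribbon $(I,H,J)$ is:

- **linked** if $\sigma^*$ is the bottom, that is, every separation has width at least $|I|$;
- **left** if $\sigma^*$ is the top, that is, every other separation has width greater than $|J|$.

A left ribbon has no isolated vertex $z\notin I$. Otherwise $(V\setminus\{z\},J\cup\{z\})$ would be a separation, different from the top, of width at most $|J|$. In particular, left ribbons are proper.

Let $\sigma=(X,Y)$ be a separation and $A=X\cap Y$. Its **pieces** are the ribbons $(I,H_1,A)$ and $(A,H_2,J)$, where $H_1=H[X]$ and $H_2$ is $H[Y]$ without the edges inside $A$. Conversely, take any ribbons $(I,H_1,A)$ and $(A,H_2,J)$ such that $V(H_1)\cap V(H_2)=A$ and $H_2$ has no edge inside $A$. They are the pieces of the separation $(V(H_1),V(H_2))$ of $(I,H_1\cup H_2,J)$.

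Intersecting both sides with $X$ identifies the separations $\sigma'\le\sigma$ with the separations of the first piece; the inverse adds $Y$ to the right side. Likewise, intersecting with $Y$ identifies the separations $\sigma'\ge\sigma$ with those of the second piece. Both identifications preserve $\le$ and width.

**Lemma 4.1.** *Let $\sigma$ be a separation of $(I,H,J)$.*

1. *$\sigma=\sigma^*$ if and only if the first piece is left and the second is linked.*
2. *Suppose the first piece is left. Then $(I,H,J)$ is left if and only if the second piece is left, and it is proper if and only if the second piece is proper.*

*Proof.* The first piece is left exactly when $|\sigma'|>|\sigma|$ for all $\sigma'<\sigma$. This holds if $\sigma=\sigma^*$, so we may assume it in both parts.

If $\sigma^*\wedge\sigma<\sigma$, then (4.1) gives $|\sigma^*\vee\sigma|<|\sigma^*|$, which is impossible. So $\sigma^*\ge\sigma$, and $\sigma^*$ corresponds to the leftmost minimum separation of the second piece. Thus $\sigma^*=\sigma$ exactly when that piece is linked, and $\sigma^*$ is the top exactly when that piece is left.

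Finally, no vertex of $X\setminus I$ is isolated, since the first piece is left. The vertices outside $X$ form the set $Y\setminus A$. They lie outside $I$ and have the same neighbors in $H$ as in $H_2$. This proves the claim about properness. ∎

### 4.2. A norm bound

A **marked set** is a pair $(A,Z)$ of disjoint subsets of $[n]$ with $|A|\le d$. We identify $A$ with $(A,\emptyset)$.

**Lemma 4.2.** *Let $1\le k\le\tau$, and let $F$ be a matrix indexed by marked sets. Suppose each entry $F((A,Z),(J,W))$ is a linear combination of characters $\chi_H$, with deterministic coefficients in $[-1,1]$, over distinct graphs $H$ such that:*

- *$Z\subseteq V(H)$ and $|V(H)|=|A|+k$;*
- *$H$ has no edge inside $A$;*
- *$(A,H,J\cup W)$ is a proper linked ribbon.*

*Then $\|F\|\le(2^\tau\sqrt n)^k$ with probability at least $1-n^{-6\log n}$.*

*Proof.* Let $q=\lceil3\log^2n\rceil$. Expand $\operatorname{tr}(FF^\top)^q$ as a sum over closed walks
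$$u_0,H_1,u_1,\dots,H_{2q},u_{2q}=u_0 .$$
Here $H_i$ occurs in $F(u_{i-1},u_i)$ for odd $i$, and in $F(u_i,u_{i-1})$ for even $i$. A walk contributes at most $1$ to the expectation. It contributes $0$ unless each of its edges lies in at least two of the $H_i$, so we count only such walks.

Let $U_i$ be the union of the two sets in $u_i$, let $V_i=V(H_i)$, and let $A_i$ be the first set of the row index at step $i$. Define
$$X_i=V_i\cap(U_0\cup V_1\cup\dots\cup V_{i-1}),\qquad Y_i=V_i\cap(V_{i+1}\cup\dots\cup V_{2q}\cup U_0).$$
Then $U_{i-1}\subseteq X_i$ and $U_i\subseteq Y_i$, and each edge of $H_i$ lies inside $X_i$ or inside $Y_i$. By properness, $X_i\cup Y_i=V_i$. So $(X_i,Y_i)$, or $(Y_i,X_i)$ for even $i$, is a separation of a linked ribbon. Therefore
$$|V_i\setminus X_i|+|V_i\setminus Y_i|=|V_i|-|X_i\cap Y_i|\le|V_i|-|A_i|=k.$$
Summed over $i$, the left side counts every vertex of the walk outside $U_0$ twice, at its first and at its last appearance. Hence there are at most $qk$ such vertices.

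There are at most $(2n+1)^{d+k}\le4^q$ choices for $u_0$, and $n^{qk}$ choices for a list containing the other vertices. This fixes a pool of fewer than $\log^3n$ vertices. Now choose the steps in turn.

- We have $|U_{i-1}|\ge|A_i|$; for even $i$ this is because the ribbon is linked. So $V_i$ adds at most $k$ vertices of the pool to $U_{i-1}$, in at most $(\log^3n)^k$ ways.
- There are at most $3^{d+k}$ choices for $u_i$ inside $V_i$.
- Every edge of $H_i$ meets the $k$-set $V_i\setminus A_i$, so there are at most $2^{(d+\tau/2)k}$ choices for the edges.

By (2.1), the product of these three bounds is at most $(2^\tau/4)^k$. Thus
$$\mathbb E\|F\|^{2q}\le4^q\,n^{qk}\,(2^\tau/4)^{2qk}\le4^{-q}(2^\tau\sqrt n)^{2qk},$$
and Markov's inequality finishes the proof. ∎

## 5. PSDness analysis, I: One-sided factorization

### 5.1. The factorization

In this subsection $p$ is a formal variable and $G$ is arbitrary. The sets $I,J,A$ have size at most $d$. By (3.1), the untruncated moment matrix is
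$$M(I,J)=m(x_{I\cup J})=\sum_{H:\ (I,H,J)\text{ proper}}p^{|V(H)|}\chi_H .$$
Define $\Lambda=\operatorname{diag}\big(p^{|A|}w(A)\big)$ and
$$L(I,A)=\sum_{\substack{H:\ (I,H,A)\text{ left}\\ \text{no edge inside }A}}p^{|V(H)|-|A|}\chi_H,\qquad 
K(I,(A,Z))=\sum_{\substack{H:\ (I,H,A)\text{ left}\\ Z\subseteq V(H)}}p^{|V(H)|}\chi_H .$$
Finally, define a square matrix indexed by marked sets:
$$\Gamma((A,Z),(J,W))=(-1)^{|Z|}\sum_Hp^{|V(H)|-|A|}\chi_H .$$
This sum is over graphs $H$ with $A\cup Z\cup J\cup W\subseteq V(H)$ such that:

- **(i)** $H$ has no edge inside $A$, and $(A,H,J\cup W)$ is linked;
- **(ii)** $(A,H,J)$ is proper if $W=\emptyset$, and left if $W\ne\emptyset$.

Split the marked sets into those without marks (block $0$) and those with at least one mark (block $1$):
$$K=(K_0\ \ K_1),\qquad\Gamma=\begin{pmatrix}\Gamma_{00}&\Gamma_{01}\\ \Gamma_{10}&\Gamma_{11}\end{pmatrix}.$$
Edges inside $A$ do not affect the separations of $(I,H,A)$. Summing over them shows that $K_0=L\Lambda$.

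The constant terms of $L$ and $\Gamma$ come from the edgeless graph on $A$. For $L$ this forces $I=A$, and for $\Gamma$ it forces $Z=\emptyset$ and $J\cup W=A$. Hence:

- $L$ and $\Gamma_{00}$ have constant term $\mathrm{Id}$;
- $\Gamma_{10}$ and $\Gamma_{11}$ have constant term $0$;
- the constant term of $\Gamma_{01}$ is a 0-1 matrix with at most one 1 per column and at most $2^d$ per row, so its norm is at most $2^d$.

In particular, $\mathrm{Id}-\Gamma_{11}$ is invertible as a power series.

**Proposition 5.1.** *As power series in $p$,*
$$M=L\Lambda R,\qquad\text{where } R=\Gamma_{00}+\Gamma_{01}(\mathrm{Id}-\Gamma_{11})^{-1}\Gamma_{10}.$$

*Proof.* We claim that
$$(M\ \ K_1)=K\,\Gamma.\tag{5.1}$$
Fix a row $I$ and a column $(J,W)$. The entry on the left is the sum of $p^{|V(H)|}\chi_H$ over graphs $H$ with $I\cup J\cup W\subseteq V(H)$ for which $(I,H,J)$ is proper (if $W=\emptyset$) or left (if $W\ne\emptyset$).

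Cut $(I,H,J\cup W)$ at its leftmost minimum separation, whose width is at most $|I|\le d$. By Lemma 4.1(1), this is a bijection from all graphs $H$ containing $I\cup J\cup W$ to the triples $(A,H_1,H_2)$ such that
$$(I,H_1,A)\text{ is left},\qquad H_2\text{ satisfies (i)},\qquad V(H_1)\cap V(H_2)=A.$$
The same cut is a separation of $(I,H,J)$, with pieces $(I,H_1,A)$ and $(A,H_2,J)$. By Lemma 4.1(2), $H$ occurs in our sum exactly when $H_2$ satisfies (ii). Its weight splits as
$$p^{|V(H)|}\chi_H=p^{|V(H_1)|}\chi_{H_1}\cdot p^{|V(H_2)|-|A|}\chi_{H_2}.$$
Given $A$, the only condition that couples $H_1$ and $H_2$ is $V(H_1)\cap V(H_2)=A$. Its indicator is
$$\sum_{Z\subseteq(V(H_1)\cap V(H_2))\setminus A}(-1)^{|Z|}.$$
Substituting this expression gives the entry of $K\Gamma$, which proves (5.1).

The second block of (5.1) reads $K_1=K_0\Gamma_{01}+K_1\Gamma_{11}$, so $K_1=K_0\Gamma_{01}(\mathrm{Id}-\Gamma_{11})^{-1}$. The first block now gives $M=K_0\Gamma_{00}+K_1\Gamma_{10}=K_0R=L\Lambda R$. ∎

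### 5.2. The factors are close to the identity

For a matrix power series $F=\sum_kF^{(k)}p^k$, let
$$\|F\|_\rho=\sum_{k=0}^\tau\|F^{(k)}\|\,\rho^k .$$
This quantity is subadditive and submultiplicative.

**Lemma 5.2.** *With probability greater than $1-n^{-4\log n}$,*
$$\|L-\mathrm{Id}\|_\rho\le\tfrac1{10},\qquad\|R-\mathrm{Id}\|_\rho\le\tfrac1{10},\qquad\|M\|_\rho\le\|L\|_\rho\|\Lambda\|_\rho\|R\|_\rho\le2.\tag{5.2}$$

*Proof.* For $1\le k\le\tau$, Lemma 4.2 applies to $\Gamma^{(k)}$ by (i) and (ii). It also applies to $(L^{(k)})^\top$, because $(A,H,I)$ is proper and linked whenever $(I,H,A)$ is left. All $2\tau$ bounds hold together except with probability at most $2\tau n^{-6\log n}<n^{-4\log n}$.

Since $2^\tau\sqrt n\,\rho=2^{-\tau}$, the non-constant parts of $L$ and of each block of $\Gamma$ then have $\|\cdot\|_\rho$ at most $\delta=2^{1-\tau}$. Using the constant terms found above and $d\le\tau/30$, we get $\|L-\mathrm{Id}\|_\rho\le\delta\le\frac1{10}$ and
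$$\|R-\mathrm{Id}\|_\rho\le\delta+\frac{(2^d+\delta)\,\delta}{1-\delta}\le\frac1{10}.$$
Finally, $\|\Lambda\|_\rho\le\sum_{j\ge0}(2^d\rho)^j\le3/2$. ∎

The rest of the argument is deterministic and assumes (5.2).

### 5.3. Positivity

For $g=\sum_{|S|\le d}g_Sx_S$, write $\|g\|^2$ for the sum of $g_S^2$ over the cliques $S$.

**Proposition 5.3.** *If $p\in[p_0/2,p_0]$ and $\deg g\le d$, then $\widetilde E_pg^2\ge\frac12n^{-d}\|g\|^2$.*

*Proof.* Evaluate $[M],[L],\Lambda,[R]$ at $p$, and let $\bar M,\bar L,\bar\Lambda,\bar R$ be their principal submatrices indexed by cliques. The rows and columns of $M$ indexed by non-cliques vanish, so it suffices to show $\bar M\succeq\frac12n^{-d}\,\mathrm{Id}$.

By Proposition 5.1, the polynomial $[L]\Lambda[R]$ agrees with $[M]$ through degree $\tau$. By (5.2), its remaining terms have total norm at most $2(p/\rho)^\tau\le2\cdot2^{-\tau^2}$ at $p$. Since $\Lambda$ vanishes on non-cliques, we obtain
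$$\bar M=\bar L\bar\Lambda\bar R+\Delta,\qquad\|\Delta\|\le2n^{-d-2}.$$
Moreover $\|\bar L-\mathrm{Id}\|\le\frac1{10}$ and $\|\bar R-\mathrm{Id}\|\le\frac1{10}$. Also $\bar\Lambda\succeq n^{-d}\,\mathrm{Id}$, because $p\ge1/n$.

Let $Q=\bar L^{-1}\bar M\bar L^{-\top}$, a symmetric matrix. Then
$$\bar\Lambda^{-1}Q-\mathrm{Id}=\big(\bar R-\bar L^\top+\bar\Lambda^{-1}\bar L^{-1}\Delta\big)\,\bar L^{-\top}$$
has norm at most $\big(\frac2{10}+\frac1{10}\big)\cdot\frac{10}9=\frac13$. The symmetric matrix $\bar\Lambda^{-1/2}Q\bar\Lambda^{-1/2}$ is similar to $\bar\Lambda^{-1}Q$, so its eigenvalues are at least $2/3$. Therefore
$$\bar M\succeq\tfrac23\,\bar L\bar\Lambda\bar L^\top\succeq\tfrac23\cdot0.81\,n^{-d}\,\mathrm{Id}\succeq\tfrac12n^{-d}\,\mathrm{Id}.\qquad∎$$

## 6. PSDness analysis, II: Averaging over the planting probability

*Proof of the Main Lemma.* Assume (5.2). Proposition 5.3 gives $\Phi(g^2)\ge0$ for $\deg g\le d$. It also gives $\Phi(1)>0$, since the empty set is a clique. It remains to show $\Phi(Ng^2)\ge a\,\Phi(g^2)$.

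Fix $g$ with $\deg g\le d$, and write
$$h(p)=\widetilde E_pg^2=\sum_{k=0}^\tau h_kp^k,\qquad\|h\|_1=\sum_{k=0}^\tau|h_k|\,p_0^k .$$
Truncating (3.2) gives
$$\widetilde E_p[Ng^2]=np\,h(p)+\sum_{k<\tau}k(1-p)h_kp^k+\tau h_\tau p^\tau-nh_\tau p^{\tau+1}.$$
Let $p\in[p_0/2,p_0]$. The bound $\|M\|_\rho\le2$ gives
$$|h_\tau|\,p^\tau\le2(p/\rho)^\tau\|g\|^2\le2n^{-d-2}\|g\|^2 .$$
By Proposition 5.3, it follows that $n|h_\tau|p^{\tau+1}\le h(p)$. Hence
$$\widetilde E_p[Ng^2]\ge(np_0/2-1)\,h(p)-\tau\|h\|_1.\tag{6.1}$$

We bound $\|h\|_1$ by Lagrange interpolation at $p^{(0)},\dots,p^{(\tau)}$. The norm $\|\cdot\|_1$ is submultiplicative on polynomials, and the nodes have spacing $p_0/(2\tau)$. So
$$\Big\|\prod_{l\ne i}\frac{p-p^{(l)}}{p^{(i)}-p^{(l)}}\Big\|_1\le\frac{(4\tau)^\tau}{i!\,(\tau-i)!}\le\frac{(8\tau)^\tau}{\tau!}\le22^\tau .$$
Every $h(p^{(i)})$ is nonnegative, and therefore
$$\|h\|_1\le22^\tau\sum_ih(p^{(i)})=22^\tau\,\Phi(g^2).$$
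Summing (6.1) over the $\tau+1$ nodes gives
$$\Phi(Ng^2)\ge\big(np_0/2-1-\tau(\tau+1)22^\tau\big)\,\Phi(g^2).$$
By (2.1), $1+\tau(\tau+1)22^\tau\le n^{0.28}$, while $np_0\ge n^{0.32}$ by (2.2). The bracket is thus at least $np_0/3=a$. ∎

This completes the proofs of Theorems 2 and 1.

## 7. Conclusion

For $0<\epsilon\le1/5$ and $\log n\le\omega\le n^{1/2-\epsilon}$, refuting Exact Clique on $G(n,1/2)$ requires SoS degree $\Omega(\epsilon^2\log n)$ with high probability. This matches the bound of [BHK+19] for the non-exact problem and answers the first open question of [Pan21]. We end with two further questions.

1. Can $\epsilon^2$ be replaced by $\epsilon$, as it can for the Lovász–Schrijver hierarchy [FK03]? Our proof needs both $\tau=O(\epsilon\log n)$ and $\tau^2=\Omega(d\log n)$.
2. Does the one-sided factorization also shorten the lower bounds for sparse independent set [JPR+21, KPX24]?
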